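\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\mc}{\mathcal}
\newcommand{\mbb}{\mathbb}
\newcommand{\Hs}{\overline{\mathcal H}^*}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof that Adaptive Group Lasso\\ Finds Minimal Optimal Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network that is too wide can be pruned during training by penalizing the parameters of each hidden node as a group.
Ho and Dinh proved that Adaptive group Lasso, initialized by group Lasso, recovers the number of hidden nodes of a one-hidden-layer hyperbolic tangent network.
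We give a short, self-contained proof of their theorem.
Near zero, the output of a node is quadratic in its parameters, whereas its penalty is linear.
We deduce that the initial group Lasso already deletes every redundant node, so the adaptive step has nothing left to select.
The proof avoids the {\L}ojasiewicz inequality and needs no lower bound on the second regularizing parameter.
It also shows that group Lasso is itself model selection consistent, which Ho and Dinh left open.
\end{abstract}

\section{Introduction}

The width that a neural network needs for a given task is rarely known in advance.
A common remedy, the destructive technique, is to fit a generous number of hidden nodes and let a group penalty switch off those that are not needed \cite{murray,alvarez}.
It is natural to ask whether the right number of nodes survives.
The theory of the Lasso for linear models does not answer this directly, because an oversized network represents the true function in infinitely many ways.

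Ho and Dinh \cite[Theorem 3.7]{hodinh} gave a positive answer for networks with one hidden layer and hyperbolic tangent activation.
Their estimator is a group Lasso with parameter $\zeta_n$, followed by an Adaptive group Lasso with parameter $\lambda_n$ and exponent $\gamma$.
They proved that it is model selection consistent if $\zeta_n\to0$, $\zeta_n\sqrt n/\log n\to\infty$, $\lambda_n\to0$, and
\begin{equation}
\lambda_n^{1/\gamma}\left[\frac{\log n}{\zeta_n\sqrt n}+\left(\frac{\log n}{\sqrt n}+\zeta_n^{\nu/(\nu-1)}\right)^{1/\nu}\right]^{-1}\to\infty .
\label{eq:old}
\end{equation}
Here $\nu$ is a {\L}ojasiewicz exponent of the risk, and we have dropped constants that do not affect the condition.
Their proof estimates the distance from the initial estimator to the singular set of all optimal networks, and then to the minimal ones.
It next shows that the adaptive weights grow fast enough to delete the small nodes, and finally locates the second estimator by another projection onto the singular set.

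In this paper, we show that there are no small nodes left to delete.
The gradient of the risk with respect to a node is at most a constant times the product of the prediction error and the size of that node.
The prediction error of group Lasso is $O(\zeta_n)$.
Hence the gradient at a small node is $o(\zeta_n)$, and it cannot balance the gradient of the penalty, which has norm $\zeta_n$.
The second step therefore fits a network of the correct width, and its consistency follows from compactness.
We obtain the theorem under the weaker conditions
\[
\zeta_n\to0,\qquad \zeta_n\sqrt n\to\infty,\qquad \lambda_n\to0 .
\]
The proof uses neither the {\L}ojasiewicz inequality nor a covering argument, and every fact about networks that it needs is proved below.

\paragraph{Related work:}
The argument of \cite{hodinh} builds on the analysis of feature selection by Dinh and Ho \cite{dinhho} and on the adaptive Lasso of Zou \cite{zou}.
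Yoshida and Yoshida \cite{yy} developed a general theory in which a penalty singles out a parsimonious parameter of a non-identifiable model; for Lasso penalties, their conditions call for adaptive weights.

Our preparatory lemmas are known in substance.
Lemma \ref{lem:indep} combines the independence results of Sussmann \cite{sussmann} and Fukumizu \cite{fukumizu}, and its proof uses the method of complex poles found in \cite{fefferman,fukumizu}; see \cite{bioli,grohs} for recent results in this direction.
Lemma \ref{lem:minimal} combines Sussmann's uniqueness theorem with the observation of Ho and Dinh that merging duplicate nodes lowers the penalty.
Bounding a random field by a Sobolev inequality, as in Lemma \ref{lem:noise}, is a standard device; see, for example, \cite{yoshida}.
So is the use of a basic inequality and first-order conditions for the Lasso \cite{bvdg}.
Our contribution is to show that the first step is already exact, and to derive the theorem from this.

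\section{Mathematical framework}

For $x\in\mbb R^d$, let $\bar x=(x,1)$.
A network with $m$ hidden nodes has parameter $\alpha=(b_0,w_1,\dots,w_m)$ and input-output map
\[
f_\alpha(x)=b_0+\sum_{i=1}^m v_i\tanh(a_i\cdot\bar x),
\]
where $w_i=(a_i,v_i)$ is the $i$-th node and $a_i=(u_i,b_i)\in\mbb R^d\times\mbb R$.
We identify a network with its parameter, and we call $i$ a \emph{zero node} if $w_i=0$.
The group Lasso penalty is $L(\alpha)=\sum_i\|w_i\|$, where $\|\cdot\|$ is the Euclidean norm.

A network is \emph{minimal} if its map cannot be realized with fewer nodes.
It is \emph{irreducible} if $u_i\ne0$ and $v_i\neq0$ for all $i$, and $a_i\ne\pm a_j$ for all $i\ne j$.
Minimal networks are irreducible, since a node with $u_i=0$ or $v_i=0$ can be absorbed into $b_0$, and two nodes with $a_i=\pm a_j$ can be merged.

We observe $n$ independent copies $(X_k,Y_k)$ of $(X,Y)$, where $Y=f_{\alpha^*}(X)+\epsilon$ and $\alpha^*$ is a minimal network with $H^*$ nodes.
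We fit networks with $H$ nodes, whose parameters range over the cube $\mc H=[-W,W]^p$, with $W>0$ and $p=H(d+2)+1$.

\begin{Assumption}
We have $H^*\le H$ and $\|\alpha^*\|_\infty\le W$.
The noise $\epsilon$ is independent of $X$, with mean zero and variance $\sigma^2<\infty$.
The input $X$ has finite moments of all orders, and no non-zero real-analytic function on $\mbb R^d$ vanishes at $X$ almost surely.
\label{ass}
\end{Assumption}

This covers the setting of \cite{hodinh}, where the noise is Gaussian.
The input law is left implicit there, but the risk bounds are taken from \cite{dinhho}, where $X$ has a positive continuous density on a bounded open set.
Such inputs satisfy Assumption \ref{ass}, as do the Gaussian inputs in the simulation of \cite{hodinh}.

Let $\Hs$ be the set of $\beta\in\mc H$ such that $f_\beta=f_{\alpha^*}$ and deleting the zero nodes of $\beta$ leaves a minimal network.

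\begin{Definition}[\cite{hodinh}]
An estimator $\hat\alpha_n$ is model selection consistent if $\dist(\hat\alpha_n,\Hs)\to0$ in probability and, with probability tending to one, deleting the zero nodes of $\hat\alpha_n$ leaves a minimal network with $H^*$ nodes.
\end{Definition}

Let $R_n(\alpha)=\frac1n\sum_{k=1}^n[Y_k-f_\alpha(X_k)]^2$ be the empirical risk.
Given $\zeta_n,\lambda_n,\gamma>0$, the estimator is computed as follows.
\begin{itemize}
\item Step 1 (group Lasso): let $\hat\alpha_n^{GL}$, with nodes $\hat w_i^{GL}$, minimize $R_n+\zeta_nL$ over $\mc H$.
\item Step 2 (Adaptive group Lasso): let $\hat\alpha_n$ minimize $R_n+\lambda_nM_n$ over $\mc H$, where
\[
M_n(\alpha)=\sum_{i=1}^H\frac{\|w_i\|}{\|\hat w_i^{GL}\|^\gamma}.
\]
\end{itemize}
As usual, $0/0=0$ and $t/0=\infty$ for $t>0$.
Minimizers exist by lower semicontinuity, and our results hold for any choice of them.

We need two lemmas about networks.

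\begin{Lemma}
Let $a_1,\dots,a_m$ satisfy $u_i\ne0$ for all $i$ and $a_i\ne\pm a_j$ for all $i\ne j$.
If $c_i\in\mbb R$, $e_i\in\mbb R^{d+1}$, and
\begin{equation}
c_0+\sum_{i=1}^m\big[c_i\tanh(a_i\cdot\bar x)+(e_i\cdot\bar x)\tanh'(a_i\cdot\bar x)\big]=0\quad\text{for all }x\in\mbb R^d,
\label{eq:indep}
\end{equation}
then all $c_i$ and $e_i$ are zero.
\label{lem:indep}
\end{Lemma}

\begin{proof}
Discard the indices $i\geq1$ with $(c_i,e_i)=0$, and suppose that some remain.
Choose $y\in\mbb R^d$ that is not orthogonal to any non-zero vector among the $u_i$, the $u_i\pm u_j$, and the projections of the $e_i$ onto the first $d$ coordinates.
On the line $x=ty$, the $i$-th summand is
\[
c_i\tanh(s_it+b_i)+\ell_i(t)\tanh'(s_it+b_i).
\]
Here $s_i=u_i\cdot y\ne0$, the pairs $(s_i,b_i)$ are distinct up to sign, and $\ell_i$ is a real affine function that vanishes identically only if $e_i=0$.
Since $\tanh$ is odd, we may assume that all $s_i>0$.

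The identity extends meromorphically to $t\in\mbb C$.
The $j$-th summand can have poles only at the points $[-b_j+(k+\frac12)\pi\sqrt{-1}\,]/s_j$, $k\in\mbb Z$.
Take $i$ with the largest $s_i$, and set $t_0=[-b_i+\frac12\pi\sqrt{-1}\,]/s_i$.
If $t_0$ is a pole of the $j$-th summand, then the imaginary parts give $s_j=s_i$ and the real parts give $b_j=b_i$, so $j=i$.
As the sum is constant, the $i$-th summand has no pole at $t_0$ either.
But there $\tanh'(s_it+b_i)$ has a double pole and $\tanh(s_it+b_i)$ a simple one.
Hence $\ell_i(t_0)=0$, and $\ell_i\equiv0$ because $t_0$ is not real.
The simple pole then forces $c_i=0$, a contradiction.
So no index remains, and $c_0=0$ as well.
\end{proof}

\begin{Lemma}
Let $\alpha$ be irreducible with $m$ nodes, and let $\beta$ be any network with $f_\beta=f_\alpha$.
Then $\beta$ has at least $m$ non-zero nodes; in particular, $\alpha$ is minimal.
If $\beta$ has at most $m$ non-zero nodes, or if $L(\beta)\le L(\alpha)$, then $\beta$ arises from $\alpha$ by adding zero nodes, permuting nodes, and making sign changes $w_i\mapsto-w_i$.
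\label{lem:minimal}
\end{Lemma}

\begin{proof}
Let $w_j'=(a_j',v_j')$ be the nodes of $\beta$.
The sets $J_i=\{j:a_j'=\pm a_i\}$ are disjoint and consist of non-zero nodes.
In the identity $f_\beta-f_\alpha=0$, collect the constant terms, and collect the terms whose arguments agree up to sign.
Lemma \ref{lem:indep} gives $v_i=\sum_{j\in J_i}\pm v_j'$, with the same signs as in $a_j'=\pm a_i$.
So each $J_i$ is non-empty, which proves the first claim.
The triangle inequality for the plane vectors $(\|a_i\|,|v_j'|)$ gives
\[
\sum_{j\in J_i}\|w_j'\|\ \ge\ \sqrt{|J_i|^2\|a_i\|^2+v_i^2}\ \ge\ \|w_i\|,
\]
and the last inequality is strict if $|J_i|>1$.
Under either hypothesis of the second claim, each $J_i$ is therefore a single node, equal to $\pm w_i$, and all other nodes are zero.
The output biases must then agree.
\end{proof}

Thus $\Hs$ is a finite non-empty set on which $L=L(\alpha^*)$.
For $\beta\in\Hs$, define
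\[
\mc H_\beta=\{\alpha\in\mc H:\ \text{every zero node of }\beta\text{ is a zero node of }\alpha\}.
\]
Irreducibility is an open condition, and it implies minimality by Lemma \ref{lem:minimal}.
Hence:
\begin{itemize}
\item[$(*)$] if $\alpha\in\mc H_\beta$ is close enough to $\beta\in\Hs$, then deleting the zero nodes of $\alpha$ leaves a minimal network with $H^*$ nodes.
\end{itemize}

\section{Asymptotic properties of Adaptive group Lasso}

Write $\|g\|_X=(E\,g(X)^2)^{1/2}$, and let $\rho(\alpha)=\|f_\alpha-f_{\alpha^*}\|_X$ be the prediction error.
The expected risk is $R=ER_n=\sigma^2+\rho^2$.
The function $\rho$ is continuous, and by Assumption \ref{ass} it vanishes only when $f_\alpha=f_{\alpha^*}$.
The letter $C$ denotes constants that depend neither on $n$ nor on the data, and may change from line to line.

\subsection{Properties of risks}

All derivatives of $\tanh$ are bounded on $\mbb R$.
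So, on $\mc H$, the derivatives of order $k$ of $f_\alpha(x)$ with respect to $\alpha$ are bounded by $C_k\|\bar x\|^k$.
The key fact is that the gradient with respect to a small node is small:
\begin{equation}
\nabla_{w_i}f_\alpha(x)=\big(v_i\tanh'(a_i\cdot\bar x)\,\bar x,\ \tanh(a_i\cdot\bar x)\big),
\qquad
\|\nabla_{w_i}f_\alpha(x)\|\le\|w_i\|\,\|\bar x\|.
\label{eq:key}
\end{equation}
The inequality holds because $|\tanh'|\le1$ and $|\tanh t|\le|t|$.

Randomness enters the proof only through $\eta_n=\sup_{\mc H}\|\nabla(R_n-R)\|$, which is a Lipschitz constant of $R_n-R$ on $\mc H$.

\begin{Lemma}
We have $E\eta_n\le C/\sqrt n$.
\label{lem:noise}
\end{Lemma}

\begin{proof}
A smooth function $\phi$ on $[-W,W]$ satisfies $\sup|\phi|\le\frac1{2W}\int|\phi|+\int|\phi'|$.
Apply this in each coordinate in turn to a component $G$ of $\nabla(R_n-R)$.
We get
\[
\sup_{\mc H}|G|\le C\sum_{S\subset\{1,\dots,p\}}\int_{\mc H}|\partial_SG(\alpha)|\,d\alpha,
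\]
where $\partial_S$ differentiates once in each coordinate of $S$.
The derivatives of $[Y-f_\alpha(X)]^2$ of orders $1$ to $p+1$ are bounded by the square-integrable variable $C(1+|\epsilon|)\|\bar X\|^{p+1}$.
So we may differentiate under the expectation, and $\partial_SG(\alpha)$ is an average of $n$ independent centered variables with variance at most $C$.
Thus $E|\partial_SG(\alpha)|\le C/\sqrt n$, and we conclude by integrating over $\mc H$.
\end{proof}

\begin{Lemma}
Let $\alpha\in\mc H$ and $\beta\in\Hs$.
Write $\alpha-\beta=h+z$, where $z$ is supported on the zero nodes of $\beta$ and $h$ on the remaining coordinates.
Then
\[
\|h\|\le C\big(\rho(\alpha)+\|\alpha-\beta\|^2\big).
\]
\label{lem:taylor}
\end{Lemma}

\begin{proof}
Since $\Hs$ is finite, we may fix $\beta$; denote its non-zero nodes by $(a_i,v_i)$.
By \eqref{eq:key}, $\nabla f_\beta\cdot z=0$, and $\nabla f_\beta\cdot h$ has the form of the left side of \eqref{eq:indep}.
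Here $c_0$, $c_i$ and $e_i/v_i$ are the $b_0$-, $v_i$- and $a_i$-components of $h$.
By Lemma \ref{lem:indep} and Assumption \ref{ass}, $h\mapsto\|\nabla f_\beta\cdot h\|_X$ is therefore a norm.
Equivalence of norms and Taylor's theorem give
\[
\|h\|\le C\|\nabla f_\beta\cdot(\alpha-\beta)\|_X\le C\big(\|f_\alpha-f_\beta\|_X+\|\alpha-\beta\|^2\big).\qedhere
\]
\end{proof}

\subsection{Model selection consistency of Adaptive group Lasso}

Suppose that $\zeta_n\sqrt n\to\infty$.
By Lemma \ref{lem:noise} and Markov's inequality, the event
\[
\mc E_n=\big\{\eta_n\le\zeta_n\,(\zeta_n\sqrt n)^{-1/2}\big\}
\]
has probability tending to one.
We work on $\mc E_n$, where $\eta_n=o(\zeta_n)$.
The rest of the argument is deterministic: all $o(\cdot)$ terms, and the meaning of ``large $n$'', are uniform over $\mc E_n$ and over the choice of minimizers.

We first show that Step 1 selects the correct model.

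\begin{Theorem}
Assume that $\zeta_n\to0$ and $\zeta_n\sqrt n\to\infty$.
For large $n$, on $\mc E_n$, there is $\beta\in\Hs$ such that
\[
\hat\alpha_n^{GL}\in\mc H_\beta\qquad\text{and}\qquad\|\hat\alpha_n^{GL}-\beta\|\le C\zeta_n .
\]
In particular, by $(*)$, group Lasso is model selection consistent.
\label{thm:gl}
\end{Theorem}

\begin{proof}
Write $\alpha=\hat\alpha_n^{GL}$.
Let $\beta$ be a point of $\Hs$ nearest to $\alpha$, and set $\Delta=\|\alpha-\beta\|$.
Comparing the objective at $\alpha$ and at $\beta$ gives
\begin{equation}
\rho(\alpha)^2\le\zeta_n[L(\beta)-L(\alpha)]+\eta_n\Delta .
\label{eq:basic}
\end{equation}
As $\mc H$ is bounded, it follows that $\rho(\alpha)=o(1)$ and $L(\alpha)\le L(\alpha^*)+o(1)$.
By Lemma \ref{lem:minimal}, the continuous function $\rho+\max\{L-L(\alpha^*),0\}$ on the compact set $\mc H$ vanishes only on $\Hs$.
Hence $\Delta=o(1)$.

Next, we bound the prediction error.
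Split $\alpha-\beta=h+z$ as in Lemma \ref{lem:taylor}.
Then
\[
L(\beta)-L(\alpha)\le\sqrt H\|h\|-\|z\|\le(\sqrt H+1)\|h\|-\Delta\le C\rho(\alpha)+C\Delta^2-\Delta .
\]
Substitute this into \eqref{eq:basic}.
Since $C\Delta+\eta_n/\zeta_n\le1/2$ for large $n$, we obtain
\[
\rho(\alpha)^2+\tfrac12\zeta_n\Delta\le C\zeta_n\rho(\alpha).
\]
Thus $\rho(\alpha)\le C\zeta_n$, and then $\Delta\le C\zeta_n$.

Finally, let $i$ be a zero node of $\beta$, and suppose that the node $w_i$ of $\alpha$ is not zero.
For large $n$ we have $\|w_i\|\le\Delta<W$, so the constraints on $w_i$ are inactive and $\nabla_{w_i}R_n(\alpha)=-\zeta_nw_i/\|w_i\|$.
By the Cauchy--Schwarz inequality and \eqref{eq:key},
\begin{align*}
\zeta_n=\|\nabla_{w_i}R_n(\alpha)\|
&\le\eta_n+2\,\big\|E\big[(f_\alpha(X)-f_{\alpha^*}(X))\nabla_{w_i}f_\alpha(X)\big]\big\|\\
&\le\eta_n+C\rho(\alpha)\|w_i\|\le\eta_n+C\zeta_n^2=o(\zeta_n).
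\end{align*}
This is impossible for large $n$, so $\alpha\in\mc H_\beta$.
\end{proof}

The theorem of Ho and Dinh now follows, without condition \eqref{eq:old}.

\begin{Theorem}
If $\zeta_n\to0$, $\zeta_n\sqrt n\to\infty$, and $\lambda_n\to0$, then Adaptive group Lasso is model selection consistent for every $\gamma>0$.
Moreover, $\dist(\hat\alpha_n,\Hs)=O_P(n^{-1/2}+\lambda_n)$.
\label{thm:final}
\end{Theorem}

\begin{proof}
Let $n$ be large and let $\beta$ be as in Theorem \ref{thm:gl}.
The weights $\|\hat w_i^{GL}\|^{-\gamma}$ are infinite at the zero nodes of $\beta$ and at most $C$ at the others.
So $\hat\alpha_n\in\mc H_\beta$, and $M_n$ is $C$-Lipschitz on $\mc H_\beta$.
Let $\beta'$ be a point of $\Hs\cap\mc H_\beta$ nearest to $\hat\alpha_n$.
Comparing the objective at $\hat\alpha_n$ and at $\beta'$ gives
\begin{equation}
\rho(\hat\alpha_n)^2\le(\eta_n+C\lambda_n)\|\hat\alpha_n-\beta'\|=o(1).
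\label{eq:second}
\end{equation}
Networks in $\mc H_\beta$ have at most $H^*$ non-zero nodes.
So, by Lemma \ref{lem:minimal}, on each of the finitely many compact sets $\mc H_\beta$, the function $\rho$ vanishes only on $\Hs\cap\mc H_\beta$.
Hence $\|\hat\alpha_n-\beta'\|=o(1)$.
Since $\beta'$ has exactly $H^*$ non-zero nodes, $\mc H_{\beta'}=\mc H_\beta$, and $(*)$ gives model selection consistency.

For the rate, Lemma \ref{lem:taylor} with $z=0$ gives $\|\hat\alpha_n-\beta'\|\le C\rho(\hat\alpha_n)$ for large $n$.
By \eqref{eq:second}, $\|\hat\alpha_n-\beta'\|\le C(\eta_n+\lambda_n)$, and $\eta_n=O_P(n^{-1/2})$ by Lemma \ref{lem:noise}.
\end{proof}

\section{Discussion and Conclusion}

Adaptive group Lasso finds a minimal optimal network because its initial estimator has already found the correct width.
The role of the second step is to reduce shrinkage: with $\lambda_n=O(n^{-1/2})$, Theorem \ref{thm:final} gives the parametric rate $n^{-1/2}$.
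No unknown exponent appears in the conditions or in the rates.

In a linear model, the Lasso needs an irrepresentable condition to select correctly \cite{zhaoyu,zou}.
There, shrinking the active coefficients creates a gradient of the order of the regularizing parameter in the inactive directions.
For hidden nodes, \eqref{eq:key} multiplies that gradient by the size of the node, so no such condition arises.
This depends on placing the incoming and outgoing weights of a node in the same group.
Our argument does not cover penalties on the incoming weights alone, or the selection of input features.
As in \cite{hodinh}, the results concern global minimizers with $H$ fixed, and they give no guarantee for a particular training algorithm.

\begin{thebibliography}{99}

\bibitem{alvarez}
J.~M. Alvarez and M.~Salzmann.
Learning the number of neurons in deep networks.
\emph{Advances in Neural Information Processing Systems} 29, 2016.

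\bibitem{bioli}
I.~Bioli, I.~C. Gonnella, C.~Marcati, and F.~Pichi.
Irreducible shallow tanh neural networks are a manifold.
arXiv:2611.30553, 2026.

\bibitem{bvdg}
P.~B\"uhlmann and S.~van de Geer.
\emph{Statistics for High-Dimensional Data}.
Springer, 2011.

\bibitem{dinhho}
V.~Dinh and L.~S.~T. Ho.
Consistent feature selection for analytic deep neural networks.
\emph{Advances in Neural Information Processing Systems} 33, 2020. arXiv:2010.08097.

\bibitem{fefferman}
C.~Fefferman.
Reconstructing a neural net from its output.
\emph{Revista Matem\'atica Iberoamericana} 10:507--555, 1994.

\bibitem{fukumizu}
K.~Fukumizu.
A regularity condition of the information matrix of a multilayer perceptron network.
\emph{Neural Networks} 9:871--879, 1996.

\bibitem{grohs}
P.~Grohs and M.~Tr\"odler.
Full rank and stable sampling of tanh networks.
arXiv:2611.25867, 2026.

\bibitem{hodinh}
L.~S.~T. Ho and V.~Dinh.
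Searching for minimal optimal neural networks.
arXiv:2109.13061, 2021.

\bibitem{murray}
K.~Murray and D.~Chiang.
Auto-sizing neural networks: With applications to $n$-gram language models.
\emph{Proceedings of EMNLP}, 2015.

\bibitem{sussmann}
H.~J. Sussmann.
Uniqueness of the weights for minimal feedforward nets with a given input-output map.
\emph{Neural Networks} 5:589--593, 1992.

\bibitem{yy}
J.~Yoshida and N.~Yoshida.
Penalized estimation for non-identifiable models.
arXiv:2301.09131, 2023.

\bibitem{yoshida}
N.~Yoshida.
Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations.
\emph{Annals of the Institute of Statistical Mathematics} 63:431--479, 2011.

\bibitem{zhaoyu}
P.~Zhao and B.~Yu.
On model selection consistency of Lasso.
\emph{Journal of Machine Learning Research} 7:2541--2563, 2006.

\bibitem{zou}
H.~Zou.
The adaptive Lasso and its oracle properties.
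\emph{Journal of the American Statistical Association} 101:1418--1429, 2006.

\end{thebibliography}

\end{document}
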